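# A DIRECT CONVERGENCE PROOF FOR CROMBEZ'S METHOD OF PROJECTING ONTO AN INTERSECTION OF CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Crombez's parallel method converges in norm to the projection of its starting point onto the intersection of finitely many closed convex sets in a real Hilbert space, whenever this intersection is nonempty. We give a short proof of this theorem that uses neither weak convergence nor subsequences. One inequality, obtained by induction from the update formulas, shows that the iterates form a Cauchy sequence and identifies their limit.

Math. Subj. Class: 41A65; 46C05; 65K05; 90C25

Key words and phrases: best approximation, Haugazeau's method, most remote set control, Cauchy sequence.

## 1 Introduction

Let $C_1,\dots,C_r$ be closed convex sets in a real Hilbert space $H$, with nonempty intersection $C^*$, and let $v_0\in H$. One wishes to compute the point $P_{C^*}v_0$ of $C^*$ nearest to $v_0$, using only the projections onto the separate sets. Haugazeau [7] gave a sequential method for this, and Pierra [12] a parallel one. In the variant of Crombez [6], the weights are concentrated at each step on the most remote sets. Its norm convergence is the main result of that paper [6, theorem 2], and is proved there through an auxiliary space of $H$-valued functions.

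The simplest earlier proof known to us comes from specializing the work of Combettes [4] and of Bauschke and Combettes [3]. A concise version of their argument is [1, proposition 2.1], and recent accounts are [5, section 4.3] and [9]. It needs no auxiliary space and has three stages.

(a) By a theorem of Haugazeau, the update formulas give the projection of $v_0$ onto an intersection of two half-spaces.

(b) By induction, $C^*$ lies in $S_n=\{x:\langle v_n-v_0,v_n-x\rangle\le0\}$, where $v_n$ is the $n$-th iterate. One deduces that the iterates are bounded and that their distances to the sets $C_j$ tend to zero.

(c) Weak compactness gives a weak cluster point. Weak closedness of the $C_j$ places it in $C^*$, and weak lower semicontinuity of the norm identifies it. Its uniqueness gives weak convergence of the whole sequence, and the Kadec–Klee property gives norm convergence.

We show that stage (c) can be removed by making the induction in (b) slightly stronger. With $f(x)$ the largest of the distances from $x$ to the sets $C_j$, we prove that there are constants $M_n$ such that

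$$\langle v_n-v_0,\,v_n-x\rangle\le M_nf(x)\qquad\text{for all }x\in H.$$

For $x\in C^*$ this is the old inclusion. But now $x$ may also be a later iterate $v_m$. Since $f(v_m)\to0$, the Cauchy property follows at once, however fast $M_n$ grows. We do not quote (a) either, because the induction runs directly on the update formulas. Apart from inner product algebra, the proof uses only the completeness of $H$ and the variational inequality for a projection.

Several ingredients are known. Lemmas 1 and 2 below refine the usual computations behind (b) and (a), and Pang [10] already describes the half-spaces of Haugazeau's method as aggregates of constraints. Bauschke, Chen and Wang [2] gave a Cauchy argument, starting from the same expansion of $\|v_m-v_n\|^2$, for a different method, related to [13], which retains all earlier constraints. There $v_m\in S_n$ for every $m>n$. The present method guarantees this only for $m=n+1$, and the inequality above is the substitute. Bounding a cross term by accumulated coefficients times a greedy maximum is an idea found in Jones's proof for projection pursuit [8]. Pinto [11] removed compactness from the proof for Dykstra's algorithm by other means. We have not seen the inequality above used for the method with two half-spaces.

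Section 2 describes the method. Section 3 contains two lemmas on a single step, and section 4 contains the induction and the theorem.

## 2 Construction of the sequence $\{v_n\}_{n=0}^{\infty}$ in $H$

The projection $P_j$ onto $C_j$ satisfies the standard variational inequality

$$\langle P_jv-v,\;P_jv-c\rangle\le0\qquad(v\in H,\ c\in C_j).\tag{1}$$

The function

$$f(x)=\max_{1\le j\le r}\|P_jx-x\|$$

is a maximum of finitely many distance functions. It is therefore continuous, and it vanishes exactly on $C^*$.

The method uses Haugazeau's formulas, in the form given to them in [6].

**Procedure (P).** For $v,w\in H$ let

$$\alpha=\langle v-v_0,w\rangle,\qquad\beta=\|w\|^2,\qquad\gamma=\|v-v_0\|^2,\qquad\delta=\beta\gamma-\alpha^2\ge0.$$

The point $P(v_0,v,v+w)$ is

(i) $v+w$, if $\delta=0$ and $\alpha\ge0$;

(ii) $v_0+(1+\alpha/\beta)\,w$, if $\delta>0$ and $\alpha\beta\ge\delta$;

(iii) $v+(\beta/\delta)\big(\gamma w-\alpha(v-v_0)\big)$, if $\delta>0$ and $\alpha\beta<\delta$.

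It is undefined if $\delta=0$ and $\alpha<0$.

Given $v_n\notin C^*$, take any weights $\mu_{n+1}(j)\ge0$ with sum $1$ that maximize $\sum_j\mu_{n+1}(j)\|P_jv_n-v_n\|^2$, and put

$$u_n=\sum_{j=1}^r\mu_{n+1}(j)(P_jv_n-v_n),\qquad\lambda_{n+1}=\frac{\sum_{j=1}^r\mu_{n+1}(j)\|P_jv_n-v_n\|^2}{\|u_n\|^2},\tag{2}$$

$$x_{n+1}=v_n+\lambda_{n+1}u_n,\qquad v_{n+1}=P(v_0,v_n,x_{n+1}).\tag{3}$$

For $n=0$ case (i) applies, so $v_1=x_1$, as in [6]. If $v_n\in C^*$, the quotient in (2) reads $0/0$. We then put $v_{n+1}=v_n$, which is what (3) gives for any value of $\lambda_{n+1}$.

The construction commutes with translations. **In the lemmas and proofs we therefore take $v_0=0$.**

## 3 Estimates for a single iteration step

The first lemma concerns the intermediate point $x_{n+1}$.

**Lemma 1.**

*Let $v=v_n\notin C^*$. Then $u_n\ne0$, and $w=\lambda_{n+1}u_n$ satisfies $\|w\|\ge f(v)$ and*

$$\langle w,\;v+w-x\rangle\le\lambda_{n+1}f(v)\,f(x)\qquad\text{for all }x\in H.\tag{4}$$

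**Proof.**

Write $e_j=P_jv-v$, so that $\|e_j\|\le f(v)$. By (1) with $c=P_jx$,

$$\|e_j\|^2+\langle e_j,v-x\rangle=\langle e_j,P_jv-x\rangle\le\langle e_j,P_jx-x\rangle\le f(v)f(x).$$

Maximality of the weights means that $\sum_j\mu_{n+1}(j)\|e_j\|^2=f(v)^2$. Averaging over $j$ therefore gives

$$f(v)^2+\langle u_n,v-x\rangle\le f(v)f(x).\tag{5}$$

Taking $x\in C^*$ shows that $u_n\ne0$. As $\|u_n\|\le f(v)$, we get $\|w\|=f(v)^2/\|u_n\|\ge f(v)$. Finally $\lambda_{n+1}f(v)^2=\|w\|^2$, so (4) is (5) multiplied by $\lambda_{n+1}$. $\square$

The second lemma says that the inequality defining $S_{n+1}$ is a nonnegative combination of two inequalities already at hand.

**Lemma 2.**

*Let $v,w\in H$ with $w\ne0$, and suppose that some $z\in H$ satisfies $\langle v,v-z\rangle\le0$ and $\langle w,v+w-z\rangle\le0$. Then $y=P(0,v,v+w)$ is defined, $\|y\|^2\ge\|v\|^2+\|w\|^2$, and there are $s,t\ge0$ such that*

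$$\langle y,y-x\rangle=s\,\langle v,v-x\rangle+t\,\langle w,v+w-x\rangle\qquad\text{for all }x\in H.\tag{6}$$

**Proof.**

If $\delta=0$, then $v=(\alpha/\beta)w$. In that case $\alpha<0$ would give $\langle w,v-z\rangle\ge0$, whereas $\langle w,v-z\rangle\le-\beta<0$ by hypothesis. So $y$ is defined, and in case (i) it is given by the formula of case (ii). Thus $y=sv+tw$, where

$$(s,t)=\Big(0,\;1+\frac\alpha\beta\Big)\ \text{ if }\alpha\beta\ge\delta,\qquad(s,t)=\Big(1-\frac{\alpha\beta}\delta,\;\frac{\beta\gamma}\delta\Big)\ \text{ if }\alpha\beta<\delta.$$

In both cases $s,t\ge0$ and $\langle w,y\rangle=s\alpha+t\beta=\alpha+\beta$. The number $\langle v,y-v\rangle=s\gamma+t\alpha-\gamma$ equals $(\alpha\beta-\delta)/\beta$ in the first case and $0$ in the second. Hence

$$\langle w,y\rangle=\langle w,v+w\rangle,\qquad s\langle v,y\rangle=s\langle v,v\rangle,\qquad\langle v,y-v\rangle\ge0.$$

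Inserting the two equalities into $\langle y,y-x\rangle=s\langle v,y-x\rangle+t\langle w,y-x\rangle$ gives (6). The first equality also reads $\langle w,y-v\rangle=\|w\|^2$, so $\|y-v\|\ge\|w\|$. Consequently

$$\|y\|^2=\|v\|^2+2\langle v,y-v\rangle+\|y-v\|^2\ge\|v\|^2+\|w\|^2.\qquad\square$$

## 4 Norm convergence of the sequence to $P_{C^*}v_0$

We now combine the two lemmas into the inequality announced in the introduction.

**Lemma 3.**

*Every $v_n$ is defined, and there are constants $M_n\ge0$ such that, for all $n\ge0$,*

$$\langle v_n,v_n-x\rangle\le M_nf(x)\qquad\text{for all }x\in H,\tag{7}$$

$$\|v_{n+1}\|^2\ge\|v_n\|^2+f(v_n)^2.\tag{8}$$

**Proof.**

For $n=0$, (7) holds with $M_0=0$. Assume that $v_n$ is defined and satisfies (7). If $v_n\in C^*$, then $v_{n+1}=v_n$, so (8) holds and we take $M_{n+1}=M_n$.

Otherwise take $v$ and $w$ as in lemma 1. By (7) and (4), any $z\in C^*$ satisfies the hypothesis of lemma 2. So $v_{n+1}$ is defined, and (8) holds because $\|w\|\ge f(v_n)$. Substituting (7) and (4) into (6) gives (7) for $n+1$, with $M_{n+1}=sM_n+t\lambda_{n+1}f(v_n)$. $\square$

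This is all that is needed for Crombez's result [6, theorem 2].

**Theorem.**

*Let $C_1,\dots,C_r$ be closed convex subsets of a real Hilbert space $H$ with $C^*=\bigcap_{j=1}^rC_j\ne\emptyset$, and let $v_0\in H$. For every choice of maximizing weights, the sequence $\{v_n\}_{n=0}^\infty$ of section 2 is well defined and converges in norm to $P_{C^*}v_0$.*

**Proof.**

We keep $v_0=0$. The sequence is well defined by lemma 3. For $z\in C^*$, (7) gives $\|v_n\|^2\le\langle v_n,z\rangle$, so

$$\|v_n\|\le\|z\|\qquad(z\in C^*).\tag{9}$$

By (8) and (9), the norms $\|v_n\|$ increase to a finite limit $d$, and $f(v_n)\to0$.

Now apply (7) with $x=v_m$:

$$\|v_m-v_n\|^2=\|v_m\|^2-\|v_n\|^2+2\langle v_n,v_n-v_m\rangle\le d^2-\|v_n\|^2+2M_nf(v_m).$$

Given $\varepsilon>0$, fix $n$ with $d^2-\|v_n\|^2<\varepsilon^2$. For this fixed $n$ the last term tends to $0$ as $m\to\infty$, so $\|v_m-v_n\|<\varepsilon$ for all large $m$. Any two sufficiently late iterates are thus within $2\varepsilon$ of each other, and the sequence is Cauchy.

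Its limit $a$ satisfies $f(a)=0$ by continuity, so $a\in C^*$. By (9), $\|a\|\le\|z\|$ for every $z\in C^*$. Hence $a=P_{C^*}v_0$. $\square$

We remark that the proof gives no rate of convergence, since no bound on $M_n$ is obtained or needed. Also, lemma 1 uses the fact that $x_{n+1}$ is built from projections, so we make no claim about the more general operators treated in [3] and [4].
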